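# Approximation Algorithms and Hardness for MDL Clustering of Websites with Fixed Cost Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the approximability of MDL-CLUSTERING, which Blanco, Dalvi and Machanavajjhala proved NP-hard using a data cost $\alpha$ that grows with the instance. Our results hold for every fixed rational data cost $\alpha>0$ and script cost $c\ge 0$. We show that it is NP-hard to come within $\log_2 e-\varepsilon$ bits per page of the optimum. A polynomial-time algorithm achieves $\log_2 e$ bits per page when $c\le\frac12\log_2 e$. For every $c$, it achieves $\log_2 e+o(1)$ bits per page when the optimum has sublinearly many clusters. We also give a deterministic $(1+\varepsilon)$-approximation for all instances, in time $2^{2^{O(1/\varepsilon)}}$ times a polynomial. Under the Exponential Time Hypothesis, $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$.

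## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Theory

## Keywords

structural clustering, minimum description length, approximation scheme, hardness of approximation

## 1. INTRODUCTION

A large website is usually produced by a modest number of scripts, and an extraction system must discover which pages share a script. Blanco, Dalvi and Machanavajjhala [2] cast this task as compression. Each page is a set of terms, and the script of a cluster is the set of terms common to its pages. A clustering pays $c$ for each script, the entropy of the cluster labels for each page, and $\alpha$ for each occurrence of a term outside a script. MDL-CLUSTERING asks for the cheapest clustering.

Their main theorem [2, Theorem 3] states that this problem is NP-hard. They also solve the case of one term per page, and give a fast general heuristic without an approximation guarantee.

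Two issues remain. First, the problem treats $\alpha$ and $c$ as fixed, whereas the reduction sets $c=0$ and lets $\alpha$ grow with the instance. It therefore does not settle the complexity of any one setting, such as $\alpha=2$. Second, hardness of exact optimization does not tell us how close to the optimum we can get. We know of no later work resolving either issue.

**Our Contributions** Fix any rational $\alpha>0$ and $c\ge0$. Let $N$ be the number of pages and OPT the minimum description length. Logarithms are to base 2. ETH denotes the Exponential Time Hypothesis [11], which implies that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

1. For every $\varepsilon>0$, finding a clustering of cost at most $\mathrm{OPT}+(\log e-\varepsilon)N$ is NP-hard, even with $O(\log N)$ terms per page (Theorem 2).

2. A polynomial-time algorithm finds a clustering of cost at most $\mathrm{OPT}+N\log e+c'k\ln(N/k)$. Here $k$ is the number of clusters in an optimal solution and $c'=\max(0,c-\frac12\log e)$ (Theorem 3). This matches the hardness result when $c\le\frac12\log e$, and for every $c$ when $k=o(N)$.

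3. There is a deterministic $(1+\varepsilon)$-approximation running in time $2^{2^{O(1/\varepsilon)}}$ times a fixed polynomial (Theorem 4). Under ETH, a factor $2^{2^{o(1/\varepsilon)}}$ is impossible (Corollary 1).

4. With at most $d$ terms per page, the problem is solvable exactly in time $N^{2^{O(d)}}$ (Theorem 1). Under ETH, time $N^{2^{o(d)}}$ is impossible. In particular, the hardness for two-term pages in [2] does not extend to fixed $\alpha$ unless P = NP.

## 2. OVERVIEW

This section describes the two main ideas informally.

### 2.1 Finding the Scripts

Given a short list of possible scripts, we could treat clustering as a covering problem. In general there is no such list. If page $i$ contains all of $N$ terms except the $i$-th, then every nonempty set of pages has a different script.

In this example, however, a large set of pages has terms that are almost constant without being constant. An optimal cluster never does, because it would pay to split off the exceptions. We use this fact to build a probability distribution on scripts, without knowing the clusters. Under this distribution, the script of an optimal cluster costing $K$ bits per page has probability $2^{-O(K+1)}$. Since $K=O(\log N)$, all these scripts can be listed in polynomial time. For constant $K$, the list has constant length.

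### 2.2 Encoding a Hard Problem

The natural reduction from a covering problem makes each element a page, whose terms name the sets containing it. The difficulty is that every collection of terms is an available script. If terms carry little weight, one large cluster is best. If they carry much weight, tiny clusters are best.

We instead label the sets with codewords and replace each element by polynomially many pages, indexed by tuples of lines in a grid. The intended scripts are tuples of grid points. Dropping a coordinate from a script loses more in terms than it gains in coverage. Adding a second value of a coordinate fixes the direction of a line, and loses more in coverage than it gains in terms. The reduction preserves the optimal entropy up to a known shift and a vanishing error.

## 3. PROBLEM DEFINITION

We use the model of [2]. Let $W$ be a set of $N\ge2$ pages, where page $w$ has a set of terms $T(w)$. Different pages may have the same terms. Write $\|W\|$ for the input size. For $R\subseteq W$ and a set of terms $P$, let $R(P)=\{w\in R: P\subseteq T(w)\}$.

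For a nonempty $S\subseteq W$ of size $n$, define

$$script(S)=\bigcap_{w\in S}T(w),\qquad a(S)=\frac1n\sum_{w\in S}|T(w)\setminus script(S)|,$$

$$rate(S)=\log\frac Nn+\alpha\,a(S).$$

A *clustering* $C$ is a partition of $W$, and its description length is

$$mdl(C)=\sum_{S\in C}\bigl(c+|S|\cdot rate(S)\bigr).\qquad(1)$$

PROBLEM 1. (MDL-CLUSTERING [2]) *Compute a clustering whose description length attains $\mathrm{OPT}=\min_C mdl(C)$.*

It is often easier to work with

$$cost(S)=c+n\log\frac Nn-\alpha n\,|script(S)|.\qquad(2)$$

We have $mdl(C)=\sum_{S\in C}cost(S)+\alpha\sum_{w}|T(w)|$, and the last sum does not depend on $C$.

Throughout, $\alpha>0$ and $c\ge0$ are fixed rationals. Hidden constants and degrees of polynomials may depend on them. Our algorithms compare numbers of the form $r+\log r'$, where $r$ has polynomially bounded numerator and denominator and $r'$ is a rational of polynomial bit length. Clearing denominators and exponentiating makes these comparisons exact in polynomial time.

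## 4. PROPERTIES OF OPTIMAL CLUSTERINGS

We establish three properties, whose proofs are in Appendix A.

**Margins**

Let $h$ be the binary entropy function. Fix a rational $\gamma\in(0,\frac12]$ with $h(\gamma)+c\gamma\le\alpha/2$. Call a nonempty $S\subseteq W$ *stable* if every term outside $script(S)$ is absent from at least $\gamma|S|$ pages of $S$. The first assertion below is a form of the large component effect [2, Theorem 2] that is uniform in the cluster size.

LEMMA 4.1. *Every cluster $S$ of an optimal clustering is stable and satisfies $rate(S)\le\log N+c$.*

**Few Candidate Scripts**

The next lemma is our main algorithmic tool. Let $\kappa=\lceil(2/\gamma)\max(1,1/\alpha)\rceil$.

LEMMA 4.2. *For every integer $K\ge1$, there is a family $\mathcal F_K$ of at most $2^{\kappa(K+1)}$ sets of terms that contains $script(S)$ for every stable $S$ with $rate(S)\le K$. It can be computed deterministically in time $2^{\kappa(K+1)}\,\mathrm{poly}(\|W\|,K)$.*

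Let $\mathcal F=\mathcal F_{\lceil\log N+c\rceil}$. By the two lemmas, $\mathcal F$ is computable in polynomial time and contains every script of every optimal clustering.

**Peeling Order**

LEMMA 4.3. *The clusters of an optimal clustering can be ordered $S_1,\dots,S_k$ so that, with $P_i=script(S_i)$ and $R_i=S_i\cup\dots\cup S_k$,*

$$S_i=R_i(P_i)\qquad\text{and}\qquad|S_i|\ge2^{-\alpha|P_i|}\,|R_i|\qquad\text{for all } i.$$

## 5. FINDING OPTIMAL AND NEAR-OPTIMAL CLUSTERINGS

We first solve the case of short pages. We then prove hardness for general pages, and give the two approximation algorithms.

### 5.1 A Special Case: Few Terms per Page

THEOREM 1. *Fix $\alpha>0$ and $c\ge0$. If every page has at most $d\ge1$ terms, an optimal clustering can be found in time $N^{2^{O(d)}}$.*

PROOF. Start with $R=W$. While $R$ is nonempty, branch over all $P$ with $|R(P)|\ge2^{-\alpha d}|R|$, make $R(P)$ a cluster, and remove it from $R$. Return the best clustering obtained. By Lemma 4.3, some branch is optimal.

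Each page contains at most $2^d$ sets $P$. Hence there are at most $2^{(1+\alpha)d}$ choices at each step, and we find them by listing the subsets of each page. Each step removes at least a $2^{-\alpha d}$ fraction of $R$, so the depth is at most $1+2^{\alpha d}\ln N$. The time bound follows. □

### 5.2 The General Case: Hardness

THEOREM 2. *Fix $\alpha>0$, $c\ge0$ and $0<\varepsilon<\log e$. It is NP-hard to find a clustering $C$ with*

$$mdl(C)\le\mathrm{OPT}+(\log e-\varepsilon)N.$$

*This holds on instances with $O(\log N)$ terms per page in which, if $c>0$, every optimal clustering has at most $N^{1-\Omega(1)}$ clusters. The hidden constants may depend on $\varepsilon$.*

The proof is in Appendix B.

COROLLARY 1. *Fix $\alpha>0$ and $c\ge0$. Unless P = NP, there is no fully polynomial-time approximation scheme. Under ETH, there is no $(1+\varepsilon)$-approximation scheme with running time $2^{2^{o(1/\varepsilon)}}\mathrm{poly}(\|W\|)$, and no exact algorithm with running time $N^{2^{o(d)}}$ for pages of at most $d$ terms.*

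PROOF. Since $\log e>1$, Theorem 2 reduces 3-SAT on $n$ variables to achieving additive error $N$, on instances with $N\le n^{O(1)}$ and $d=O(\log N)$. Singleton clusters show that $\mathrm{OPT}\le N(\log N+c)$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/\lceil\log N+c\rceil$ therefore suffices. The first algorithm would decide 3-SAT in polynomial time, and either of the others would decide it in time $2^{n^{o(1)}}$. □

### 5.3 The General Case: Greedy Algorithm

We run a greedy covering algorithm over $\mathcal F$. Some offer is always available, because each page contains the script of its optimal cluster.

**Algorithm 1** GREEDYSCRIPTS

1. Compute $\mathcal F$ and set $R\leftarrow W$.
2. Each $P\in\mathcal F$ with $m=|R(P)|>0$ makes an *offer* at price $c/m+\log(N/m)-\alpha|P|$.
3. Accept a cheapest offer $P$. Output $R(P)$ as a cluster, charge the price to each of its pages, and remove them from $R$.
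4. If $R$ is nonempty, go to step 2.

Prices may be negative. Recall that $c'=\max(0,c-\frac12\log e)$. The following lemma, proved in Appendix A, combines the charging arguments of Chvátal [7] and of Cardinal, Fiorini and Joret [4, 5].

LEMMA 5.1. *If $script(S)\in\mathcal F$ and $n=|S|$, the pages of $S$ are charged at most $cost(S)+n\log e+c'\ln n$ in total.*

THEOREM 3. *Fix $\alpha>0$ and $c\ge0$. Algorithm 1 runs in polynomial time. If some optimal clustering has $k$ clusters, its output $C$ satisfies*

$$mdl(C)\le\mathrm{OPT}+N\log e+c'k\ln(N/k).$$

PROOF. A cluster output for $P$ has a script containing $P$, so its cost is at most the charges to its pages. Sum Lemma 5.1 over the optimal clusters, of sizes $n_1,\dots,n_k$, and use $\sum_i\ln n_i\le k\ln(N/k)$. □

The last term is zero when $c\le\frac12\log e$. It is $o(N)$ when $k=o(N)$, as in the hard instances of Theorem 2 with $c>0$. It never exceeds $c'N/e$.

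### 5.4 The General Case: Approximation Scheme

A constant error per page is negligible for clusters of high rate. The clusters of low rate are few, and Lemma 4.2 lets us guess their scripts from a list of constant length.

THEOREM 4. *Fix $\alpha>0$ and $c\ge0$. For every $\varepsilon\in(0,1]$, a clustering $C$ with $mdl(C)\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}(\|W\|)$. The degree of the polynomial does not depend on $\varepsilon$.*

PROOF. Let $K=\lceil(c+4)/\varepsilon\rceil$.

**1. The algorithm.** A *reservation* is a pair $(P,\sigma)$ with $P\in\mathcal F_K$ and *share* $\sigma\in(0,1]$. Given a list $G$ of reservations whose shares sum to at most 1, modify Algorithm 1 in two ways:

- Raise the price of every ordinary offer by 2.
- Let each $(P,\sigma)\in G$ with $R(P)\ne\emptyset$ make an additional offer, at price $\log(1/\sigma)-\alpha|P|$.

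A reservation is accepted at most once, since $R(P)$ is empty afterwards.

Try every such list consisting of at most $2^K$ reservations whose shares are multiples of $4^{-K}$, and at most one further reservation whose share is a multiple of $1/N$. Return the best clustering found. The number of lists is at most

$$(1+4^K|\mathcal F_K|)^{2^K}\,(1+N|\mathcal F_K|)\le2^{2^{O(K)}}N.$$

**2. Charges pay for the output.** Fix $G$, and let $F$ be the number of pages removed by ordinary offers. The clusters of these pages cost at most their charges minus $2F$.

If a reservation $(P,\sigma)$ removes $m$ pages, the cost of that cluster exceeds its charges by at most

$$c+m\log\frac{N\sigma}{m}\le c+(N\sigma-m)\log e.$$

Over the accepted reservations, the values $N\sigma$ sum to at most $N$ and the values $m$ sum to $N-F$. These excesses therefore total at most $c|G|+F\log e$. As $\log e<2$, the output $C$ satisfies

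$$\sum_{S\in C}cost(S)\le c|G|+\text{total charge}.\qquad(3)$$

**3. A good list.** Fix an optimal clustering, and call its cluster $S$ *cheap* if $rate(S)\le K$. A cheap cluster has at least $2^{-K}N$ pages, so there are at most $2^K$ of them. Their scripts lie in $\mathcal F_K$ by Lemmas 4.1 and 4.2.

Let $G$ contain a reservation $(script(S),\sigma)$ for each cheap $S$. With $n=|S|$, take $\sigma=n/N$ if $n>N/2$. Otherwise round $n/N$ down to a multiple of $4^{-K}$. This list is among those tried.

While a page of a cheap cluster $S$ remains, the reservation for $S$ is on offer. So the charges to $S$, plus $c$, are at most

$$cost(S)+n\log\frac{n}{N\sigma}.$$

The last term vanishes if $n>N/2$. Otherwise $rate(S)\ge1$ and $\sigma\ge(1-2^{-K})n/N$, so the term is at most $2^{1-K}n\le n\cdot rate(S)/K$.

Now let $S$ be an optimal cluster of size $n$ that is not cheap. The proof of Lemma 5.1 uses only that each accepted price is at most the current ordinary price of $script(S)$. Hence the charges to $S$ exceed $cost(S)$ by at most

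$$2n+n\log e+c'\ln n\le(c+4)n\le\frac{c+4}{K}\,n\cdot rate(S).$$

Adding these bounds and using (3) and (1) gives $mdl(C)-\mathrm{OPT}\le\frac{c+4}{K}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. □

## 6. RELATED WORK

The closest work is [2]. Theorem 1 extends its single-term algorithm, and Theorem 2 strengthens its NP-hardness theorem. Our reduction uses longer pages than theirs, which Theorem 1 shows to be necessary at fixed $\alpha$ unless P = NP.

Halperin and Karp [10] introduced minimum entropy set cover. Cardinal, Fiorini and Joret [4] showed that its additive approximation threshold is $\log e$, building on Feige [8] and on Feige, Lovász and Tetali [9]. The constant in our bounds, the factorial estimate in Lemma 5.1 and the starting point of our reduction all come from this line of work. In that problem the allowed sets are listed in the input, whereas here every set of terms is an allowed script. Lemma 4.2 and Appendix B overcome this difference for the upper and lower bounds respectively.

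Stability resembles the margin condition for itemsets of Moerchen, Thies and Ultsch [14], although ours refers to an unknown subset of the data. Marx [13] used the condition that every vertex lies in many edges to bound an enumeration for Closest Substring, by way of fractional edge covers. Our proof of Lemma 4.2 exploits a similar condition through a multiplicative-weights argument in the style of [12]. The assignment rule behind Lemma 4.3 is familiar from entropy-constrained quantization [6]. Guessing part of a solution before running a greedy algorithm is also standard.

Recent results on other entropy objectives include NP-hardness of the information bottleneck [3] and an efficient additive approximation scheme for minimum-entropy coupling [16].

## 7. CONCLUSIONS

For all fixed rational $\alpha>0$ and $c\ge0$, MDL-CLUSTERING is NP-hard and has an efficient approximation scheme. Under ETH, the doubly exponential dependence on the accuracy is necessary. The best additive error in polynomial time is $\log e$ bits per page, unless P = NP, when $c\le\frac12\log e$ or the optimum has $o(N)$ clusters.

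We have not determined the best additive constant for larger $c$ when the optimum has linearly many clusters. The degree of our polynomial running times also depends on $\alpha$ and $c$, and it remains open whether similar guarantees are possible in near-linear time.

# APPENDIX

## A. PROOFS OF LEMMAS

PROOF OF LEMMA 4.1. Let $n=|S|$. Suppose a term occurs in a fraction $x$ of the pages of $S$, where $1-\gamma<x<1$. Splitting $S$ by this term changes the description length by at most

$$c+n\,h(x)-\alpha xn.$$

Some page lacks the term, so $1/n\le1-x<\gamma$. Also $x>\frac12$. Thus

$$c/n+h(x)\le c\gamma+h(\gamma)\le\alpha/2<\alpha x,$$

and the split is an improvement. This contradiction proves stability.

Splitting $S$ into singletons is not an improvement either. So $c+n\cdot rate(S)\le n(c+\log N)$, which bounds the rate. □

PROOF OF LEMMA 4.2. Let $t_1,\dots,t_M$ be the terms occurring in $W$. We may assume $M\ge1$.

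**The tree.** We build a binary tree whose $i$-th level decides whether $t_i$ belongs to the script. Leaves thus correspond to sets of terms. Each node holds nonnegative weights $\mu(w)$ on the pages, of total at most 1. At the root, every weight is $1/N$.

At a node deciding the term $t$, let $p$ be the total weight of the pages containing $t$.

- If $p>0$, there is an *include* edge of probability $p$. It divides the weights of pages containing $t$ by $p$, and sets the other weights to zero.
- If $p<1$, there is an *exclude* edge of probability $1-p$. It halves the weights of pages containing $t$, and multiplies the other weights by $\frac12\bigl(1+\frac1{1-p}\bigr)$.

The pages lacking $t$ have total weight at most $1-p$, so both updates keep the total at most 1.

After each update, round every weight down to $\lceil\log M\rceil+2$ significant binary digits. One rounding retains at least a $1-\frac1{2M}$ fraction of a weight, so all roundings along a path retain at least half. Positive weights are therefore at least $2^{-M-1}/N$, and all weights have polynomial bit length.

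The *mass* of a node is the product of the edge probabilities leading to it, and it too has polynomial bit length. The masses at each level sum to 1. Let $\mathcal F_K$ consist of the leaves of mass at least $2^{-\kappa(K+1)}$. A search that abandons nodes of smaller mass expands at most $2^{\kappa(K+1)}$ nodes per level. This gives the size and time bounds.

**Stable scripts have large mass.** Let $S$ be stable, with $n=|S|$, $P=script(S)$ and $rate(S)\le K$. Follow the decisions that spell out $P$.

By induction, the required edges exist and all pages of $S$ keep positive weight. Indeed, if $t\in P$, every page of $S$ contains $t$, so $p>0$. If $t\notin P$, some page of $S$ lacks $t$, so $p<1$.

Let $p_t$ be the value of $p$ when $t$ is decided, and let $\mu$ denote the weights at the leaf. The AM–GM inequality gives $\frac12(1+\frac1{1-p})\ge(1-p)^{-1/2}$. Hence, for $w\in S$,

$$\log\mu(w)\ge-\log N-1-|T(w)\setminus P|+\sum_{t\in P}\log\frac1{p_t}+\frac12\sum_{t\notin T(w)}\log\frac1{1-p_t}.$$

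Average this over $w\in S$. By concavity, the average of the left side is at most $-\log n$. By stability, each $t\notin P$ appears in the last sum for at least a $\gamma$ fraction of the pages. Therefore

$$\sum_{t\in P}\log\frac1{p_t}+\frac\gamma2\sum_{t\notin P}\log\frac1{1-p_t}\le\log\frac Nn+a(S)+1.$$

The left side is at least $\frac\gamma2\log(1/\mathrm{mass}(P))$. The right side is at most $\max(1,1/\alpha)(K+1)$. So $\mathrm{mass}(P)\ge2^{-\kappa(K+1)}$, and $P\in\mathcal F_K$. □

PROOF OF LEMMA 4.3. Let $n_i=|S_i|$, and order the clusters by nonincreasing $p_i=\log n_i+\alpha|P_i|$. The function $g(x)=x\log x$, with $g(0)=0$, is strictly convex. So for $n\ge1$,

$$g(n)-g(n-1)<\log n+\log e<g(n+1)-g(n).$$

Suppose that $i<j$ and some $w\in S_j$ contains $P_i$. Move $w$ to $S_i$. No surviving cluster loses a script term, and the number of clusters does not grow. The description length changes by at most

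$$[g(n_j)-g(n_j-1)]-[g(n_i+1)-g(n_i)]+\alpha|P_j|-\alpha|P_i|<p_j-p_i\le0.$$

This contradicts optimality, so $S_i=R_i(P_i)$.

Let $r=|R_i|$. By (2), the clusters $S_i,\dots,S_k$ together cost at least $c+r\log N-rp_i$. Their union costs at most $c+r\log N-r\log r$. Optimality gives $p_i\ge\log r$, which is the claimed size bound. □

PROOF OF LEMMA 5.1. Let $P=script(S)$. List the pages of $S$ in order of removal, breaking ties arbitrarily. At the start of the round that removes the $j$-th page from the end, $|R(P)|\ge j$. The price of $P$ decreases with $|R(P)|$, so this page is charged at most $c/j+\log(N/j)-\alpha|P|$.

Summing over $j$, the total charge is at most

$$cost(S)+c\sum_{j=2}^n\frac1j+\log\frac{n^n}{n!}.$$

Now use $\sum_{j=2}^n1/j\le\ln n$ and $n!\ge\sqrt n\,(n/e)^n$. The excess over $cost(S)$ is at most $n\log e+(c-\frac12\log e)\ln n$. □

## B. HARDNESS OF APPROXIMATING MDL-CLUSTERING

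Let $E_1,\dots,E_m$ be nonempty sets covering a universe $U$, and let $J(u)=\{j:u\in E_j\}$. The *frequency* of the system is $\max_u|J(u)|$. Let $ent$ be the minimum entropy of $\phi(u)$, for uniform $u\in U$, over all assignments with $\phi(u)\in J(u)$.

Merging parts cannot increase entropy. Hence any partition of $U$ in which each part lies within some $E_j$ has entropy at least $ent$.

LEMMA B.1. *For every $\varepsilon\in(0,\log e)$ there is an $f$ for which the following is NP-hard. Given a set system of frequency at most $f$ and a positive integer $t$, distinguish $ent\le\log t$ from $ent\ge\log t+\log e-\varepsilon$.*

This is the hardness result of [4], based on [8, 9], with the frequency bound made explicit. Appendix C gives a proof so that this bound can be checked.

**The construction**

Take a set system of frequency at most $f$, with $|U|\ge2$. Choose the following constants:

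- $\eta=(f+1)^{-4}$ and $q=4^{1/\eta}$;
- an integer $L$ such that $\omega:=\alpha L\ge\log q+2$;
- an integer $\ell$ such that $\log\ell\ge\omega f+2$.

Put $b=\lceil\log(f|U|)\rceil$ and $B=\omega\ell-(\ell-1)\log q$.

Choose words $x_1,\dots,x_m\in\mathbb Z_q^b$ such that any two agree in fewer than $\eta b$ places. The greedy Gilbert–Varshamov construction does this in polynomial time. Each chosen word rules out at most $2^bq^{b-\eta b}=2^{-b}q^b$ words, so at least $2^b\ge f|U|\ge m$ words can be chosen.

A *line* in $\mathbb Z_q^\ell$ is specified by a direction $p\in[\ell]$ and the values of the other $\ell-1$ coordinates. Let $\Lambda$ be the set of all $\ell q^{\ell-1}$ lines. Each line has exactly one point with coordinate sum $z\in\mathbb Z_q$. For a line $\lambda_\beta$, write $\lambda_\beta[z]$ for this point.

A *symbol* is a triple $(\beta,i,v)\in[b]\times[\ell]\times\mathbb Z_q$, with *block* $\beta$ and *position* $i$. For a point $y$, let $sym_\beta(y)=\{(\beta,i,y_i):i\in[\ell]\}$. For each $u\in U$ and $\lambda=(\lambda_1,\dots,\lambda_b)\in\Lambda^b$, create a page $(u,\lambda)$ with the symbols

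$$\bigcup_{\beta\in[b]}\ \bigcup_{j\in J(u)}sym_\beta\bigl(\lambda_\beta[x_{j,\beta}]\bigr).$$

In block $\beta$, this page has between 1 and $f$ symbols at the direction of $\lambda_\beta$, and exactly one symbol at every other position.

Each symbol stands for $L$ terms that always occur together. We may therefore regard scripts as sets of symbols, each of data cost $\omega$. There are $N=|U|(\ell q^{\ell-1})^b=|U|^{O(1)}$ pages, each with at most $Lb(\ell-1+f)=O(\log N)$ terms.

**The possible scripts**

Let $Q$ be the script of a nonempty set of pages, and let $Q_\beta$ be its part in block $\beta$. Call the block *proper* if $Q_\beta$ has exactly one symbol at each position. Let $D(Q)$ be the number of blocks that are not proper. Let $\rho(Q)$ be the fraction of $\lambda\in\Lambda^b$ for which some page $(u,\lambda)$ contains $Q$.

LEMMA B.2. $\ \log\rho(Q)+\omega|Q|\le bB-2D(Q)$.

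PROOF. Call a line *consistent* with $Q_\beta$ if every symbol of $Q_\beta$ at a position other than its direction carries the line's value there. Let $\rho_\beta$ be the fraction of consistent lines, so that $\rho(Q)\le\prod_\beta\rho_\beta$. Let $r$ be the number of positions at which $Q_\beta$ has no symbol.

First suppose that no position has two symbols. Whatever its direction, a consistent line has at least $\ell-1-r$ prescribed values. Thus $\rho_\beta\le q^{-(\ell-1-r)}$ and $|Q_\beta|=\ell-r$, which gives

$$\log\rho_\beta+\omega|Q_\beta|\le B-r(\omega-\log q)\le B-2r.$$

This bound is $B$ for a proper block and at most $B-2$ otherwise.

Now suppose that position $p$ has at least two symbols. Since $Q$ lies in a page, $p$ is the only such position, and it has at most $f$ symbols. A consistent line must have direction $p$. Thus $\rho_\beta\le\ell^{-1}q^{-(\ell-1-r)}$ and $|Q_\beta|\le\ell-1-r+f$, which gives

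$$\log\rho_\beta+\omega|Q_\beta|\le B-r(\omega-\log q)+\omega(f-1)-\log\ell\le B-2.$$

Summing over the blocks proves the lemma. □

LEMMA B.3. *If $D(Q)\le b/2$, then one set $E_j$ contains every element $u$ for which some page $(u,\lambda)$ contains $Q$.*

PROOF. Let $U_Q$ be the set of these elements. For a proper block $\beta$, write $Q_\beta=sym_\beta(y)$, and let $z_\beta$ be the coordinate sum of $y$. If the page $(u,\lambda)$ contains $Q$, then $y$ agrees with $\lambda_\beta$ off its direction. At the direction, it agrees with $\lambda_\beta[x_{j,\beta}]$ for some $j\in J(u)$. So $y$ is that point, and

$$z_\beta\in\{x_{j,\beta}:j\in J(u)\}\qquad\text{for all }u\in U_Q.\qquad(4)$$

Suppose that no set contains $U_Q$. Pick $u_0\in U_Q$, and for each $j\in J(u_0)$ pick $u_j\in U_Q\setminus E_j$. The chosen elements together belong to at most $f(f+1)$ sets.

These sets form fewer than $(f+1)^4/2$ pairs, and the words of each pair agree in fewer than $\eta b$ blocks. So fewer than $b/2$ blocks contain any agreement. At least $b/2$ blocks are proper, so in some proper block $\beta$ all these words have distinct letters.

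By (4), $z_\beta=x_{j,\beta}$ for some $j\in J(u_0)$. Applying (4) to $u_j$ and using distinctness gives $j\in J(u_j)$, a contradiction. □

**The optimum is preserved**

Let $\tau$ be the average number of symbols in a page, and put $\Theta=\omega\tau-bB$.

LEMMA B.4. *We have $\Theta+ent\le\mathrm{OPT}/N\le\Theta+ent+c/|U|$. If $c>0$, every optimal clustering has at most $N/|U|$ clusters.*

PROOF. Consider a clustering $C$ with $k$ clusters. Let $(X,Y)\in U\times\Lambda^b$ be a uniformly random page, $Z$ its cluster, and $Q_Z$ the script of that cluster. Writing $H$ for Shannon entropy, (1) becomes

$$\frac{mdl(C)}N=\frac{ck}N+H(Z)-\omega\,\mathbb E|Q_Z|+\omega\tau.\qquad(5)$$

*Lower bound.* Given $Z$, the variable $Y$ lies in a $\rho(Q_Z)$ fraction of $\Lambda^b$. So the mutual information satisfies $I(Z;Y)\ge\mathbb E\log(1/\rho(Q_Z))$. From $H(Z)=H(Z\mid Y)+I(Z;Y)$ and Lemma B.2, we obtain

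$$H(Z)-\omega\,\mathbb E|Q_Z|\ge H(Z\mid Y)+2\,\mathbb E D(Q_Z)-bB.\qquad(6)$$

Condition on $Y=\lambda$. Then $X$ is still uniform, and $Z$ induces a partition of $U$. Break into singletons every part whose cluster has $D(Q_Z)>b/2$. Since $\log|U|\le b$, this increases the entropy by at most

$$\Pr[D(Q_Z)>b/2\mid Y=\lambda]\cdot\log|U|\le2\,\mathbb E[D(Q_Z)\mid Y=\lambda].$$

By Lemma B.3, every part now lies within some $E_j$, so the new entropy is at least $ent$. Averaging over $\lambda$ gives $H(Z\mid Y)+2\,\mathbb ED(Q_Z)\ge ent$. With (5) and (6), this yields

$$mdl(C)/N\ge ck/N+\Theta+ent.\qquad(7)$$

*Upper bound.* Let $\phi$ attain $ent$. Cluster the pages $(u,\lambda)$ by the index $j=\phi(u)$ together with the points $\lambda_\beta[x_{j,\beta}]$ for $\beta\in[b]$.

Every point lies on exactly $\ell$ lines. Given $j$, the $b$ points are therefore independent, and each is uniform among the $q^{\ell-1}$ points with its prescribed sum. So $H(Z)=ent+b(\ell-1)\log q$.

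Every script contains the $b\ell$ symbols of its points. The number of clusters is at most $|U|q^{b(\ell-1)}=N\ell^{-b}\le N/|U|$. Substituting in (5) gives the upper bound.

Finally, comparing the upper bound with (7) for an optimal clustering gives $ck/N\le c/|U|$. □

PROOF OF THEOREM 2. Apply Lemma B.1 with $\varepsilon/3$. Set systems with $|U|<\max(2,3c/\varepsilon)$ can be decided by exhaustive search. For the others, build the pages above in polynomial time.

Let $C$ be a clustering within $(\log e-\varepsilon)N$ of the optimum. If $ent\le\log t$, Lemma B.4 gives

$$mdl(C)/N\le\Theta+\log t+\log e-2\varepsilon/3.$$

If $ent\ge\log t+\log e-\varepsilon/3$, it gives

$$mdl(C)/N\ge\Theta+\log t+\log e-\varepsilon/3.$$

Since $\Theta$ is computable, $mdl(C)$ distinguishes the two cases. Pages have $O(\log N)$ terms, and $N/|U|\le N^{1-\Omega(1)}$ because $N=|U|^{O(1)}$. □

## C. ENTROPY SET COVER WITH BOUNDED FREQUENCY

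We prove Lemma B.1 by the method of [4, 8, 9], and claim no novelty for it. We use the standard hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [15] applied to the regular instances of [8].

*For every $\delta\in(0,1)$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph with sides $A,V$ and a map $\pi_{xv}:\Sigma\to\Sigma'$ for each edge $xv$. A labeling satisfies $xv$ if $\pi_{xv}$ sends the label of $x$ to the label of $v$. Distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction.*

**The set system.** Let $r\ge2$ be a constant to be chosen, and let $t=|A|$. The elements are the tuples $(v,x_1,\dots,x_r,g)$, where $v\in V$, the $x_i$ are neighbors of $v$ with repetition allowed, and $g:\Sigma'\to[r]$.

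For $x\in A$ and $a\in\Sigma$, the set $E_{x,a}$ contains this element if $x_i=x$ and $g(\pi_{xv}(a))=i$ for some $i$. The frequency is at most $r|\Sigma|$. In a random element each $x_i$ is uniform on $A$, and the $r$ defining events are disjoint. So each set contains exactly a $1/t$ fraction of the elements.

**Satisfiable instances.** A labeling satisfying all edges selects $t$ sets. They cover every element, as we see by taking $i$ to be the value of $g$ at the label of $v$. Hence $ent\le\log t$.

In particular, if some element lies in no set, the instance is not satisfiable. In that event we output four disjoint singletons and $t=1$, for which $ent=2>\log e$. From now on, assume that the sets cover the universe.

**Coverage in unsatisfiable instances.** Fix $\xi\in(0,1)$, and suppose every labeling satisfies at most a $\delta$ fraction of the edges. We claim that, for suitable $r$ and $\delta$ depending only on $\xi$, any $yt$ sets with $y\le1/\xi$ leave at least an $e^{-y}-\xi$ fraction of the elements uncovered.

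The chosen sets give each $x\in A$ a list $\mathcal L(x)\subseteq\Sigma$, of average size $y$. For a random element, let $D_i=\pi_{x_iv}(\mathcal L(x_i))$. If the $D_i$ are pairwise disjoint, the probability over $g$ of being uncovered is

$$(1-1/r)^{\sum_i|D_i|}\ge(1-1/r)^{\sum_i|\mathcal L(x_i)|}.$$

By Jensen's inequality and a union bound, the uncovered fraction is at least

$$(1-1/r)^{ry}-r^2\Pr[D_1\cap D_2\ne\emptyset].$$

For any $\Gamma\ge1$, the last probability is at most $2y/\Gamma+\Gamma^2\delta$. The first term bounds the probability that one of the two lists is longer than $\Gamma$, by Markov's inequality.

For the second term, label each $x$ randomly from its list. Label each $v$ by projecting a fresh random label from the list of a random neighbor. Use arbitrary labels where lists are empty. Regard $x_1v$ as a random edge and $x_2$ as the neighbor chosen by $v$. Whenever both lists have size at most $\Gamma$ and $D_1$ meets $D_2$, the edge is satisfied with probability at least $\Gamma^{-2}$. This event therefore has probability at most $\Gamma^2\delta$.

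As $r\to\infty$, $(1-1/r)^{ry}$ tends to $e^{-y}$ uniformly for $0\le y\le1/\xi$. Choosing $r$, then $\Gamma$, then $\delta$ proves the claim.

**From coverage to entropy.** Let $\phi$ be any assignment, and put $z_j=t\Pr[\phi(u)=j]\in[0,1]$. Let $y(\theta)$ be the number of sets with $z_j\ge\theta$, divided by $t$. Since $\sum_jz_j=t$, we have $\int_0^1y(\theta)\,d\theta=1$ and $y(\theta)\le1/\theta$.

An element $u$ not covered by the sets with $z_j\ge\theta$ has $z_{\phi(u)}<\theta$. So the claim gives

$$\frac{H(\phi)-\log t}{\log e}=\mathbb E\ln\frac1{z_{\phi(u)}}=\int_0^1\Pr[z_{\phi(u)}<\theta]\,\frac{d\theta}\theta\ge\int_\xi^1\bigl(e^{-y(\theta)}-\xi\bigr)\frac{d\theta}\theta.$$

The inequality $e^s\ge1+s$ gives $e^{-y}/\theta\ge1-y+\ln(1/\theta)$. The last integral is therefore at least $1-2\xi-2\xi\ln(1/\xi)$. For small enough $\xi$, we conclude that $ent\ge\log t+\log e-\varepsilon$. □
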